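# Tight limits for level-by-level reinforcements of supermodular formulations for Multiple Allocation Hub Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supermodular inequalities for multiple allocation hub location are sums of covering inequalities, one for each value (*level*) of the routing cost of a commodity. We determine how far they can be reinforced if we allow every valid inequality that involves the hub and edge variables and at most $k$ levels of one commodity. Costs satisfy the triangle inequality but need not be symmetric. In the worst case over instances and discount factors $0<\alpha<1$, the resulting Linear Programming bound is exactly $2k/(2k+1)$ times that of the 4-index path formulation. For $k=1$ we obtain the exact fraction for each $\alpha$. For every $k$, a gap remains even when all nodes lie on a line. Thus the equality of bounds stated by Fernández and Zerega does not hold, and no inequalities with a bounded number of levels restore it. We also find the exact worst-case fraction when edges have setup costs and paths may have any length. For $k=1$ it is $1-1/e$.

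## 1. Introduction

In the multiple allocation hub location problem (MA-HLP), hubs are opened at a cost and each commodity travels through one or two of them, with a discount on the interhub leg. The reference for Linear Programming (LP) strength is the path formulation $HLP_{MA}$ of Hamacher et al. [7] and Marín et al. [9]. It has $\mathcal O(n^4)$ variables, which has prompted a search for smaller models with the same bound.

One line of work sorts the possible routing costs of a commodity and asks, for each value, whether the commodity can be served at that cost. For plant location this *radius* representation goes back to Cornuéjols, Nemhauser and Wolsey [4], and it loses nothing in LP strength. García, Landete and Marín [6] brought it to hub location. Contreras and Fernández [3] obtained a closely related model from the supermodular inequalities of Nemhauser and Wolsey [10]. Fernández and Zerega [5] reinforced that model by merging, at each level, the terms that describe the same single-hub path. They state that their formulation $FZ\text{-}S$ has the LP bound of $HLP_{MA}$, and they propose longer routing paths as the next step.

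In this paper we find the limit of this approach. An inequality has *order* $k$ if it involves the hub and edge variables and at most $k$ levels of one commodity. The constraints of $FZ\text{-}S$ follow from inequalities of order one. Let $\rho_k(\alpha)$ be the worst-case fraction of the bound of $HLP_{MA}$ attained by *all* valid inequalities of order $k$ together. We take $0<\alpha<1$, unit access and distribution factors, and costs that satisfy the triangle inequality but may be asymmetric. Our results are the following.

- For every $k\ge1$,
$$1-\frac1{2k+1}\le\rho_k(\alpha)\le1-\frac{1-\alpha}{2k+1}.$$
Hence the worst case over $\alpha$ is exactly $2k/(2k+1)$.
- For order one and every $\alpha$,
$$\rho_1(\alpha)=1-\frac{1-\alpha}{2-\alpha+\sqrt{(1+(1-\alpha)^2)/2}}.$$
- The instances behind these upper bounds are asymmetric. On a line, the worst-case fraction is still at most $1/(\alpha+(1-\alpha)\sqrt{1+1/k})$.
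- With edge setup costs and paths of any length, the worst case over $\alpha$, relative to the corresponding path formulation, is exactly $1-1/m(k)$. Here $m(k)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $k$.

The equality stated in [5] already fails with three nodes. The results above show that it cannot be repaired within this class, however many inequalities are added. They do not restrict formulations with other auxiliary variables, or cuts of unbounded order such as the Benders cuts of [2].

We know of no earlier worst-case analysis of this class, but some ingredients have precedents. Inequality (5) below is a version of Makarov's bound for sums with given marginals [8]. We use a coupling theorem of Wang and Wang [12]. The case $k=1$ of Section 5 rests on the random-threshold calculation familiar from filtering in facility location [11] and from minimax-regret pricing [1].

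Section 2 fixes the notation and Section 3 recalls the existing formulations. Section 4 analyzes inequalities of order $k$, Section 5 treats longer paths, and Section 6 concludes.

## 2. Notation and problem definition

Let $V$ be the node set and $E$ the set of pairs of distinct nodes. Unit routing costs $c_{ij}\ge0$ satisfy $c_{ii}=0$ and the triangle inequality. Distinct nodes may be at distance zero. Node $i$ has setup cost $f_i\ge0$. Commodity $r\in R$ has origin $o^r$, destination $d^r$ and demand $w^r$. We write $\beta=1-\alpha$ and $a^+=\max\{a,0\}$.

### 2.1. Problem definition

A *path* is an ordered pair $P=(i,j)$ of hubs, possibly equal. Its routing cost for commodity $r$ is
$$C_{rP}=C_{rij}=w^r(c_{o^ri}+\alpha c_{ij}+c_{jd^r}).$$
Its setup cost $f(P)$ is the sum of $f_h$ over its distinct hubs. Put $H_{ri}=C_{rii}$, and $F_{re}=\min\{C_{rij},C_{rji}\}$ for $e=ij$. The triangle inequality gives
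$$\alpha H_{ri}\le C_{rij},\qquad \alpha H_{rj}\le C_{rij}.\tag{1}$$

For a nonempty set $S\subseteq V$, let $g_r(S)=\min_{i,j\in S}C_{rij}$. The MA-HLP minimizes $\sum_{i\in S}f_i+\sum_r g_r(S)$. We write
$$\mathrm{OPT}_r(f)=\min_P\{f(P)+C_{rP}\}$$
for the optimal value when $r$ is the only commodity. In one-commodity instances the demand is 1 and we drop the index $r$. The LP bound of a formulation is denoted by $v(\cdot)$.

## 3. Existing formulations for the MA-HLP

### 3.1. The formulation with path variables

The LP relaxation of $HLP_{MA}$ is
$$\min\ f\cdot z+\sum_{r,P}C_{rP}X_{rP}\quad\text{s.t.}\quad\sum_PX_{rP}=1,\quad\sum_{P\ni i}X_{rP}\le z_i,\quad X\ge0,\quad 0\le z\le1.$$

**Lemma 1.** *With one commodity, $v(HLP_{MA})=\mathrm{OPT}(f)$.*

**Proof:** Every feasible point has objective value at least $\sum_PX_P(f(P)+C_P)$, and a best path gives a feasible point of value $\mathrm{OPT}(f)$. ∎

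### 3.2. The supermodular formulation

Let $E^r=\{ij\in E:F_{r,ij}<\min\{H_{ri},H_{rj}\}\}$. Formulation $FZ\text{-}S$ minimizes $f\cdot z+\sum_r\eta^r$ subject to $y_{ij}\le z_i$, $y_{ij}\le z_j$ and
$$\eta^r\ge\tau-\sum_{e\in E^r}(\tau-F_{re})^+y_e-\sum_{i\in V}(\tau-H_{ri})^+z_i,\tag{2}$$
where $\tau$ ranges over the routing costs of commodity $r$.

**Remark 1.** Corollary 1 of [5] states that the LP bound of $FZ\text{-}S$ is that of a path formulation equivalent to $HLP_{MA}$. This is not so. Place nodes $1,2,3$ at positions $0,20,21$ on a line. Take $\alpha=1/2$, setup costs $4$, and one commodity from node 1 to node 2. By Lemma 1, $v(HLP_{MA})=18$, attained with hubs 1 and 2. However, $F_{12}=10$ and $F_{13}=11.5$, so
$$z_1=z_2=z_3=y_{12}=y_{13}=\tfrac12,\qquad y_{23}=0,\qquad \eta=10.75$$
satisfies (2) for every $\tau$. This point has value $16.75$. The argument in [5] assigns flow to edges greedily, and the result can exceed the capacity $z_i$. Here it sends one unit through node 1.

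The loss can be much larger. Put $N$ coincident nodes at each of $o$ and $d$, at distance 1, with all setup costs equal to $\beta$. The optimum is $2-\alpha$. Setting every $z_i$ and $y_e$ to $1/N^2$ gives $v(FZ\text{-}S)\le\alpha+2\beta/N$.

## 4. The strongest reinforcement of order $k$

The *levels* of commodity $r$ are the distinct values $C_{rP}$. A nonempty hub set $S$ determines its incidence vector $z$, the products $y_{ij}=z_iz_j$, and one *radius variable* for each level $t$:
$$u_{rt}=1\ \text{ if } g_r(S)\le t,\qquad u_{rt}=0\ \text{ otherwise}.$$
For other $t\ge0$, the symbol $u_{rt}$ stands for the variable of the largest level below $t$, or for 0 if there is none. The routing cost is then the linear expression
$$\eta^r=\int_0^\infty(1-u_{rt})\,dt.$$

An *inequality of order $k$* is a linear inequality in $z$, $y$ and at most $k$ radius variables of one commodity that holds for every nonempty $S$. Its coefficients may depend on the instance in any way. Define the linear program
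$$(RF_k)\qquad\min\ f\cdot z+\sum_r\eta^r\quad\text{s.t. all inequalities of order }k.$$
Then $\rho_k(\alpha)$ is the infimum of $v(RF_k)/v(HLP_{MA})$ over instances with discount factor $\alpha$ and positive denominator.

Constraint (2) follows by integrating, over $0\le t\le\tau$, the order-one inequalities
$$u_{rt}\le\sum_{e\in E^r:\,F_{re}\le t}y_e+\sum_{i:\,H_{ri}\le t}z_i.$$
Any further merging of terms within a level also has order one. So do all valid inequalities in $(z,y)$ alone, and optimality conditions such as $u_{rt}\ge y_e$ for $F_{re}\le t$. Thus $RF_1$ dominates all these reinforcements.

### 4.1. A guarantee for every order

We first reduce the comparison to one commodity. Note that the feasible region of $RF_k$ does not depend on $f$.

**Lemma 2.** *Let $0<\rho\le 1$. Suppose that $f\cdot z+\eta^r\ge\rho\,\mathrm{OPT}_r(f)$ for every feasible point of $RF_k$, every $r$ and every $f\ge0$. Then $v(RF_k)\ge\rho\,v(HLP_{MA})$.*

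**Proof:** Fix a feasible point and a commodity $r$. Let $\chi^P$ be the incidence vector of the hubs of $P$. We claim that $(z,\eta^r)/\rho$ dominates a convex combination of the vectors $(\chi^P,C_{rP})$.

Otherwise, separation gives $(f,f_0)\ge0$ with
$$f\cdot z+f_0\eta^r<\rho\min_P\{f(P)+f_0C_{rP}\}.$$
The inequality is strict, so we may take $f_0>0$ and scale it to 1. This contradicts the hypothesis.

Use the coefficients of these combinations as $X_{rP}$, and set $z_i'=\min\{1,z_i/\rho\}$. The point $(z',X)$ is feasible for the relaxation of $HLP_{MA}$, and its cost is at most $1/\rho$ times that of the given point. ∎

**Proposition 1.** *Every instance satisfies $v(RF_k)\ge\frac{2k}{2k+1}\,v(HLP_{MA})$.*

**Proof:** We verify the hypothesis of Lemma 2, dropping the index $r$. The case $\mathrm{OPT}(f)=0$ is trivial, so we scale costs to have $\mathrm{OPT}(f)=2k+1$.

For $a\in[0,1]$ and $s\ge0$, let $\varphi_a(s)$ be the number of integers $h\ge0$ with $a+h\le s$. Then $\varphi_a(s)>s-a$ and $\int_0^1\varphi_a(s)\,da=s$. We claim that the following inequality of order $k$ is valid:
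$$2\sum_{l=0}^{k-1}u_{2(k-a-l)}\le\sum_i\varphi_a(f_i)z_i.\tag{3}$$

Suppose that exactly $L\ge1$ terms of the sum on the left equal 1. Some open path $P$ then costs at most $2(k-a-L+1)$, so $f(P)\ge2a+2L-1$. Since $P$ has at most two hubs,
$$\sum_{i\in P}\varphi_a(f_i)>f(P)-2a\ge2L-1.$$
This sum is an integer, so it is at least $2L$. This proves (3).

Integrating (3) over $a\in[0,1]$ gives $\int_0^{2k}u_t\,dt\le f\cdot z$. Hence $f\cdot z+\eta\ge2k$. ∎

### 4.2. Instances on which the guarantee is tight

A point is feasible for $RF_k$ if, for every $r$ and every set of at most $k$ levels, the corresponding coordinates of $(z,y,u)$ are the expected values for some random hub set. The random set may change with the levels, but $z$ and $y$ may not.

The next lemma shows that it is enough to control $z$ from above, and that $y$ can be ignored. To *replicate* an instance is to replace each node by $N$ coincident copies with the same setup cost. This changes neither the levels nor the optimal value.

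**Lemma 3.** *Consider a one-commodity instance and vectors $\bar z,\bar u$. Suppose that for every set $J$ of at most $k$ levels there is a random nonempty set $S_J$ with*
$$\Pr(i\in S_J)\le\bar z_i\quad(i\in V),\qquad\Pr(g(S_J)\le t)=\bar u_t\quad(t\in J).$$
*Then the replicated instances satisfy*
$$\liminf_{N\to\infty}v(RF_k)\le f\cdot\bar z+\int_0^\infty(1-\bar u_t)\,dt.$$

**Proof:** A nonzero vector $b\in\{0,\dots,N\}^V$ describes a random hub set of the replicated instance: independently for each $i$, open a uniformly random set of $b_i$ copies of $i$. If all $b_i\ge1$, every radius variable equals 1. Fix $0<\varepsilon<1$. Constants in $\mathcal O(\cdot)$ may depend on the original instance and on $\varepsilon$, but not on $N$.

We first make $z$ independent of $J$. With probability $1-\varepsilon$, let $b^J$ be the incidence vector of $S_J$. With probability $\varepsilon$, obtain $b^J$ by unbiased random rounding of the numbers
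$$1+\frac{\bar z_i-(1-\varepsilon)\Pr(i\in S_J)}{\varepsilon}\ \ge1$$
to adjacent integers. Then $b^J=\mathcal O(1)$ and $\mathbb E\,b^J_i=\bar z_i+\varepsilon$. For $t\in J$, the probability that the routing cost is at most $t$ is $(1-\varepsilon)\bar u_t+\varepsilon$.

We next make $y$ independent of $J$. For $\gamma\in\{0,1,2\}^V$, put
$$\pi_\gamma(b)=\prod_{i}\binom{b_i}{\gamma_i}\Big/\binom N{\gamma_i}.$$
This is the probability that, for all $i$, a specified set of $\gamma_i$ copies of $i$ is open. The difference $\mathbb E\pi_\gamma(b^\emptyset)-\mathbb E\pi_\gamma(b^J)$ is zero when $\sum_i\gamma_i\le1$, and is $\mathcal O(N^{-2})$ otherwise.

Let $N$ be a multiple of 3 and $\Gamma=\{N/3,2N/3,N\}^V$. The square matrix $(\pi_\gamma(b))_{\gamma,\,b\in\Gamma}$ converges to a tensor power of the Vandermonde matrix of $1/3,2/3,1$. For large $N$ it therefore has a bounded inverse. So there are numbers $\theta^J_b=\mathcal O(N^{-2})$ with
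$$\sum_{b\in\Gamma}\theta_b^J\pi_\gamma(b)=\mathbb E\pi_\gamma(b^\emptyset)-\mathbb E\pi_\gamma(b^J)\quad\text{for all }\gamma.$$
Taking $\gamma=0$ shows that $\sum_b\theta_b^J=0$. Let $\theta=\max_{J,b}|\theta_b^J|$. Add mass $\theta+\theta^J_b\ge0$ at each $b\in\Gamma$ to the law of $b^J$, and divide by $1+\theta|\Gamma|$.

Under these probability distributions, the expected $z$ and $y$ do not depend on $J$. For $t\in J$, the expected $u_t$ is
$$\frac{(1-\varepsilon)\bar u_t+\varepsilon+\theta|\Gamma|}{1+\theta|\Gamma|}\ \ge\bar u_t,$$
which does not depend on $J$ either. These values thus form a feasible point of $RF_k$. Its setup cost is at most $f\cdot\bar z+\varepsilon\sum_if_i+\mathcal O(1/N)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

All our examples for the MA-HLP follow one pattern. It has two families of hubs. The second family is given $k$ times the capacity of the first, so that it can be reused once for each level under inspection.

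**Lemma 4.** *Let $A_1,A_2,Y>0$, and let $K$ be continuous, nonnegative and nondecreasing. Put $G_N=\{0,Y/N,\dots,(N-1)Y/N\}$. Suppose that for each $N$ we have a one-commodity instance with a node $\omega$ of setup cost zero and nodes $p_x,q_x$ ($x\in G_N$) of setup costs $(A_1-x)^+$ and $(A_2-x)^+$. Suppose also that:*

*(a) for $x+x'<Y$, the path $(p_x,q_{x'})$ costs $K(x+x')$, and if $k\ge2$ it is a cheapest path within $\{p_x,q_{x'}\}$;*

*(b) $H_\omega>K(Y)$ and $H_\omega=\max_iH_i$.*

*Then for every $\varepsilon>0$, some replication of one of these instances satisfies*
$$v(RF_k)\le\frac{A_1^2+kA_2^2}{2Y}+\frac1Y\int_0^YK(s)\,ds+\varepsilon.\tag{4}$$

**Proof:** Let $\bar z$ equal $1/N$ on each $p_x$, $k/N$ on each $q_x$, 1 on $\omega$, and 0 elsewhere. Let $\bar u_t$ be the fraction of $x\in G_N$ with $K(x)\le t$.

Fix $J$. For levels $t\ge H_\omega$, we have $\bar u_t=1$ and $g(S)\le t$ for all $S$. Let $t_1<\dots<t_j$ be the other levels of $J$. Put $s_0=0$ and $s_l=Y\bar u_{t_l}$. Draw $x$ uniformly from $G_N$, and define $S_J$ as follows.

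- If $s_{l-1}\le x<s_l$, open $p_x$ and $q_{x'}$, where $x'=s_l-Y/N-x$.
- If $x\ge s_j$, open $\omega$ only.

In the first case the path $(p_x,q_{x'})$ costs $K(s_l-Y/N)$. This is at most $t_l$, and it exceeds $t_{l-1}$ when $l\ge2$. In the second case the routing cost exceeds $t_j$. By (a), $\Pr(g(S_J)\le t_l)=\bar u_{t_l}$ for every $l$.

Each $p_x$ is opened for at most one outcome. Each $q_{x'}$ is opened for at most one outcome in each of the $j\le k$ intervals. So Lemma 3 applies. The bound it gives is the average over $G_N$ of
$$(A_1-x)^++k(A_2-x)^++K(x),$$
and (4) follows as $N\to\infty$. ∎

Any such function $K$ can be realized by the following *layered instance*. Its nodes are $o,d,\omega$ and all $p_x,q_x$. Give length 0 to the arcs $(o,p_x)$ and $(q_x,d)$, and length $K(x+x')/\alpha$ to the arcs $(p_x,q_{x'})$. Give all other arcs a large length $M$. Let $c$ be the shortest-path distance, and set $f_o=f_d=M$. Then
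$$C_{p_xq_{x'}}=K(x+x'),\qquad H_{p_x}=H_{q_x}=K(x)/\alpha,\qquad H_\omega=2M.$$
Every other path has $f(P)+C_P\ge\alpha M$, and (b) holds.

**Proposition 2.** *For all $k\ge1$ and $0<\alpha<1$, $\rho_k(\alpha)\le1-\frac{1-\alpha}{2k+1}$.*

**Proof:** Take the layered instance with
$$A_1=2k,\quad A_2=2,\quad Y=2k+1,\quad K(s)=\kappa+(s-1)^+,\quad\kappa=\alpha(2k+1)/\beta.$$
A single-hub path costs at least $\kappa/\alpha=\kappa+2k+1>K(Y)$, so (a) holds. A path $(p_x,q_{x'})$ has setup plus routing cost at least
$$(2k-x)+(2-x')+\kappa+(x+x'-1)=\kappa+2k+1.$$
By Lemma 1, $v(HLP_{MA})\ge\kappa+2k+1=(2k+1)/\beta$. The right-hand side of (4), without $\varepsilon$, is
$$\frac{4k^2+4k}{2(2k+1)}+\kappa+\frac{4k^2}{2(2k+1)}=\kappa+2k.$$
The ratio of the two values is $1-\beta/(2k+1)$. ∎

Propositions 1 and 2 give our main result.

**Corollary 1.** *For every $k\ge1$, $\displaystyle\inf_{0<\alpha<1}\rho_k(\alpha)=\frac{2k}{2k+1}$.*

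**Remark 2.** Lemma 3 remains true if the formulation may also use products of up to $h$ hub variables, for any fixed $h$. In its proof, take $\gamma\in\{0,\dots,h\}^V$ and a grid $\Gamma$ with $h+1$ points per coordinate. All upper bounds in this section therefore hold for these larger formulations too.

### 4.3. The exact strength of order one

We now determine $\rho_1(\alpha)$ for each $\alpha$. Define
$$Q=\sqrt{\tfrac{1+\beta^2}2},\qquad\sigma=\frac\beta{1+\beta+Q},\qquad\lambda=\frac\sigma Q,$$
$$A=\Big(\frac{1+\beta}2+Q\Big)\lambda,\qquad\mu=A-\lambda,\qquad Y=2A-\sigma.$$
Then $Y=(1+\beta+Q)\lambda$ and $\mu=(Q-\alpha/2)\lambda$, so $0<\mu<\sigma<A$. Substituting $2Q^2=1+\beta^2$ and $\beta=Q(1+\beta+Q)\lambda$ gives four identities:

- (i) $2(A-\sigma)=(1+\beta)\lambda$;
- (ii) $(1+\beta)A=\beta(1+\lambda)$, that is, $A=\beta(1-\mu)$;
- (iii) $2A^2+\beta\lambda^2=Y^2$;
- (iv) $(A-\sigma)^2+(\sigma-\mu)^2=\sigma^2$.

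We use the following result [12, Theorem 3.2]. *Consider finitely many distributions with nonincreasing densities on supports $[0,l_i]$, whose means add up to $s$. If $\max_il_i\le s\le\sum_il_i-\max_il_i$, then there are random variables with these distributions whose sum is almost surely $s$.*

**Proposition 3.** *For every $0<\alpha<1$, $\rho_1(\alpha)=1-\sigma$.*

**Proof:** We prove the two inequalities in turn.

*Upper bound.* Take the layered instance with $A_1=A_2=A$ and
$$K(s)=\max\{1-2A+s,\ \alpha(1-A+s)\}=1-2A+s+\beta(\lambda-s)^+.$$
The equality follows from (ii), which also gives $A<1$ and hence $K>0$. The first term of the maximum shows that every path $(p_x,q_{x'})$ has setup plus routing cost at least 1. The second shows the same for single-hub paths. Hence $v(HLP_{MA})\ge1$. By (iii), the right-hand side of (4), without $\varepsilon$, is
$$\frac{2A^2+\beta\lambda^2}{2Y}+1-2A+\frac Y2=1-2A+Y=1-\sigma.$$

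*Lower bound.* We apply Lemma 2, scaling so that $\mathrm{OPT}(f)=1$. Let $T(a)=\sum_{i:f_i\ge a}z_i$, so that $\int_0^\infty T=f\cdot z$. For $0\le s\le1$, a path of routing cost at most $1-s$ has $f(P)\ge s$. This gives two families of valid inequalities of order one.

First, for $a,b\ge0$ with $a+b=s$,
$$2u_{1-s}\le T(a)+T(b).\tag{5}$$
Indeed, either some hub of the path has setup cost at least $\max\{a,b\}$, or the path has two hubs, both with setup cost at least $\min\{a,b\}$.

Second,
$$2u_{1-s}\le T\Big(1-\frac{1-s}\alpha\Big)+T(s).\tag{6}$$
Indeed, by (1) and $f_i+H_i\ge1$, every hub of the path has $f_i\ge1-(1-s)/\alpha$. If the path has a single hub, that hub also has $f_i\ge s$.

Put $s_1=A+\mu$. By (ii), $s_1=\beta+\alpha\mu<1$ and $1-(1-s_1)/\alpha=\mu$. Integrating (6) gives
$$2\int_{s_1}^1u_{1-s}\,ds\le\alpha\int_\mu^1T+\int_{s_1}^1T.\tag{7}$$

For $s\in[\sigma,s_1]$ we use (5) with a random pair $(a,b)$. Let $L=s_1-\sigma$, and note that $0<L<A$. Let $\psi$ equal 2 on $[0,\mu]$ and $1+\beta$ on $(\mu,A]$. By (i) and (iv),
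$$\int_0^A\psi=2L,\qquad\int_0^Aa\,\psi(a)\,da=\mu^2+(A-\sigma)(A+\mu)=\frac{s_1^2-\sigma^2}2.$$
Thus $\psi/(2L)$ is a nonincreasing density with mean $(s_1+\sigma)/4$.

Take two copies of this distribution, together with the uniform distribution on $[0,L]$. Their means add up to $s_1$, and $A\le s_1\le A+L$. By the cited theorem, there are random variables $a,b$, each with density $\psi/(2L)$, such that $a+b$ is uniform on $[\sigma,s_1]$. Taking expectations in (5) gives
$$2\int_\sigma^{s_1}u_{1-s}\,ds\le\int_0^A\psi\,T.\tag{8}$$

Now add (7) and (8). The coefficient of $T$ is 2 on $[0,\mu]$, it is $1+\beta+\alpha=2$ on $(\mu,A]$, and it is at most $1+\alpha$ beyond $A$. Therefore $\int_0^{1-\sigma}u_t\,dt\le f\cdot z$, which gives $f\cdot z+\eta\ge1-\sigma$. ∎

### 4.4. Instances on a line

The gap does not depend on asymmetric costs.

**Proposition 4.** *Over instances whose nodes lie on a line, the infimum of $v(RF_k)/v(HLP_{MA})$ is at most*
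$$\frac1{\alpha+(1-\alpha)\sqrt{1+1/k}}.$$
*For $k=1$ it is at most $(\alpha+\sqrt2\,(1-\alpha))/(2-\alpha)$.*

**Proof:** Let $A_1=k$, $A_2=1$ and $Y=\sqrt{k(k+1)}$, and let $D\ge k/\beta$. Place $p_x$ at $-x/(1+\alpha)$, place $q_x$ at $D+x/(1+\alpha)$, and place $\omega$ far away. Take $o=p_0$ and $d=q_0$.

The path $(p_x,q_{x'})$ costs $K(x+x')$, where $K(s)=\alpha D+s$. Including setup, it costs at least $\alpha D+k+1$.

Every other path that avoids $\omega$ either ends at some $p_x$ or starts at some $q_x$. In the first case it costs at least $\alpha c_{op_x}+c_{p_xd}=D+x$, and the second case is symmetric. Including setup, it costs at least $D+1\ge\alpha D+k+1$. Hence $v(HLP_{MA})=\alpha D+k+1$.

Condition (a) holds if $k=1$ or $\beta D\ge Y$. The right-hand side of (4), without $\varepsilon$, is $\alpha D+Y$. Take $D=Y/\beta$ for the first claim and $D=1/\beta$ for the second. ∎

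Table 1 evaluates the results for order one at the discount factors used in [5]. Instances on a line are already close to the worst case.

| $\alpha$ | $FZ\text{-}S$, at most (Remark 1) | $RF_1$, exact | $RF_1$ on a line, at most |
|---|---|---|---|
| 0.2 | 0.111 | 0.704 | 0.740 |
| 0.5 | 0.333 | 0.782 | 0.805 |
| 0.8 | 0.667 | 0.896 | 0.902 |

*Table 1: Worst-case fraction of the bound of $HLP_{MA}$, rounded to three decimals.*

## 5. Paths with several interhub edges

Suppose now that edges also have setup costs. A solution consists of a nonempty hub set and a set of edges between open hubs, so $y_{ij}\le z_i,z_j$. A path may use any number of open edges, each at the discounted rate. Its setup cost $f(P)$ counts both hubs and edges.

The path formulation gives each commodity a convex combination of paths that uses each hub $i$ at most $z_i$ and each edge $e$ at most $y_e$. Levels, inequalities of order $k$ and $RF_k$ are defined as before for these solutions. Let $\rho_k^\infty(\alpha)$ be the worst-case ratio of the two bounds. Lemmas 1 and 2 hold with the same proofs, with $(z,y)$ in place of $z$.

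Define
$$m(t)=0\quad(t<0),\qquad m(t)=1+\int_{t-1}^tm(s)\,ds\quad(t\ge0).$$
This is the renewal equation for uniform variables. In particular $m(0)=1$, $m(1)=e$, $m(2)=e^2-e$ and $m(k)=2k+2/3+o(1)$. On $[0,\infty)$ the function $m$ is continuous and strictly increasing, with right derivative $\Delta(t)=m(t)-m(t-1)$.

Put $\bar m(t)=m(k-t)$ and $I=\int_0^k\Delta(t)\bar m(t)\,dt$. Let $\xi$ be the random variable on $[1,m(k)]$ with
$$\Pr(\xi\ge m(t))=\bar m(t)/m(k)\qquad(0\le t\le k).$$
Then $\mathbb E\xi=1+I/m(k)$.

**Lemma 5.** *If $\xi$ is rounded down to a fixed set consisting of 0 and at most $k$ positive thresholds, the result has mean at most $I/m(k)$.*

**Proof:** We may assume that the thresholds are $m(t_1)<\dots<m(t_j)$, with $t_l\in[0,k]$. With $t_0=-1$, we must show that
$$\sum_{l=1}^j\big(m(t_l)-m(t_{l-1})\big)\,\bar m(t_l)\le I.$$

Let $\nu=\bar m(0)-\bar m(1)>0$. Let $\Phi(t)=\int_{[0,t]}\bar m(s+1)\,dm(s)$, where $dm$ includes the unit atom at 0 and $\Phi(t)=0$ for $t<0$. Then
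$$\Delta(t)\bar m(t)=\nu+\Phi(t)-\Phi(t-1)\qquad(0\le t\le k).\tag{9}$$
Indeed, the two sides agree at 0, and their only jump is $-\bar m(1)$ at $t=1$. At nonintegers both have derivative $\Delta(t)\bar m(t+1)-\Delta(t-1)\bar m(t)$. Since $\Phi$ is constant on $[k-1,k]$, integrating (9) gives $I=k\nu+\Phi(k)$.

Fix $t\in[0,k]$. The function $s\mapsto\Phi(s)-\bar m(t)m(s)$ has increments $(\bar m(s+1)-\bar m(t))\,dm(s)$. As $\bar m$ is nonincreasing, this function is maximized at $s=t-1$. Together with (9), this gives
$$\big(m(t)-m(s)\big)\,\bar m(t)\le\nu+\Phi(t)-\Phi(s)\qquad(s<t).$$
Summing over consecutive thresholds bounds the required sum by $j\nu+\Phi(t_j)\le I$. ∎

**Proposition 5.** *For all $k\ge1$ and $0<\alpha<1$,*
$$1-\frac1{m(k)}\le\rho^\infty_k(\alpha)\le1-\frac{1-\alpha}{m(k)}.$$
*The upper bound holds with symmetric costs. In particular, $\inf_\alpha\rho_k^\infty(\alpha)=1-1/m(k)$.*

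**Proof:** *Lower bound.* We apply Lemma 2, scaling so that $\mathrm{OPT}(f)=m(k)$. For $a\in[0,1)$, the following inequality of order $k$ is valid:
$$\sum_{l=0}^{k-1}\Delta(a+l)\,u_{m(k)-m(a+l)}\le f\cdot(z,y).$$
Indeed, if $l$ is the largest index whose radius variable is 1, the left-hand side telescopes to $m(a+l)$. The cheapest open path has at least this setup cost. Integrating over $a$ gives $\int_0^{m(k)-1}u_t\,dt\le f\cdot(z,y)$. So the objective is at least $m(k)-1$.

*Upper bound.* Let $\delta=m(k)/N\le1$ and $\ell=\delta/\beta$. Join $o$ to $d$ by a chain of $N$ stages. Each stage offers two ways across:

- a direct edge of length $\ell$ and setup cost $\delta$;
- a detour through a new node, made of two edges of length $\ell/(2\alpha)$ and setup cost zero.

Let $c$ be the shortest-path metric of this graph. Hubs are free, and all other edges have setup cost $N\ell$.

Suppose that all hubs, all detours and exactly $b$ direct edges are open. A stage can be crossed at routing cost $\alpha\ell=\ell-\delta$ if its direct edge is open, and at cost $\ell$ otherwise. No cheaper crossing exists, since access and distribution legs follow shortest paths of the graph at full price. The routing cost is thus $N\ell-b\delta$. It follows that $\mathrm{OPT}=N\ell=m(k)/\beta$.

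Let $b=\lfloor\xi/\delta\rfloor$ and $u_t=\Pr(N\ell-b\delta\le t)$. Set $z=1$. Set $y_e=1$ on the detours, $y_e=I/m(k)^2$ on the direct edges, and $y_e=0$ elsewhere. We show that this point is feasible for $RF_k$.

A set $J$ of at most $k$ levels corresponds to at most $k$ integer thresholds for $b$. Round $b$ down to these thresholds or 0, and call the result $b'$. Then $b$ and $b'$ reach each threshold with the same probability. By Lemma 5 and $\delta\le1$,
$$\delta\,\mathbb Eb'\le I/m(k)\le\delta\,\mathbb Eb.$$
So some mixture $b''$ of $b$ and $b'$ has $\delta\,\mathbb Eb''=I/m(k)$. Open all hubs, all detours and a uniformly random set of $b''$ direct edges. This reproduces $z$, $y$ and $(u_t)_{t\in J}$ in expectation.

The objective value of the point is
$$I/m(k)+N\ell-\delta\,\mathbb Eb\le m(k)/\beta-1+\delta.$$
Let $N\to\infty$. ∎

## 6. Conclusions

Treating cost levels one at a time is exact for plant location, but not when a path needs two hubs. For the MA-HLP, the best level-by-level reinforcement of the supermodular inequalities guarantees exactly the fraction of the 4-index bound given in Proposition 3. This fraction tends to $2/3$ as $\alpha\to0$. Linking $k$ levels raises the worst case to $2k/(2k+1)$, so no fixed order reaches the 4-index bound. With edge setup costs and long paths, the corresponding values are $1-1/e$ and $1-1/m(k)$. These are worst-case statements, and they do not dispute the running times reported in [5].

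We have not determined $\rho_k(\alpha)$ exactly for $k\ge2$ and fixed $\alpha$, nor the exact constants for the MA-HLP with symmetric costs.
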